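\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Hhat}{\widehat{\mathcal{H}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\textbf{A Short Proof of Statistical}}\\[0.35cm]
{\LARGE\textbf{Error Control in Clustering}}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\renewcommand{\abstractname}{}
\begin{abstract}
\noindent The CluStErr method of Vogt and Schmid selects the number of clusters by a sequence of tests at level $\alpha$. Their main theorem states that, in the limit, the method selects too many clusters with probability $\alpha$, never selects too few, and returns the true partition with probability $1-\alpha$. We give a short and elementary proof. The level of the test is obtained from a direct comparison with the $\chi^2$-distribution, without strong approximation, extreme value theory or moderate deviation theorems. Its power follows from the pigeonhole principle, applied to a fixed number of subjects. The proof works under the original moment and growth conditions, and it also admits smaller classes and unbounded signals.
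\end{abstract}

\noindent\textbf{Key words:} Number of clusters; sequential testing; Lindeberg's method; pigeonhole principle.

\noindent\textbf{AMS 2020 subject classifications:} 62H30; 62H15; 62E20.

\section{Introduction}

When thousands of genes or temperature curves are sorted into groups, the number of groups $K_0$ usually has to be inferred from the data. One then wants to know how likely the inferred number is to be wrong. Criteria such as the gap statistic \citep{TWH} produce an estimate but do not let the user prescribe this probability. Methods built on repeated testing are natural candidates for doing so; see \citet{WBP} for a recent proposal in hierarchical clustering.

For a model with spherical clusters, \citet{VS} constructed a test-based estimator $\widehat K_0$, called CluStErr, and proved that for a given $\alpha\in(0,1)$,
\begin{align}
\pr(\widehat K_0>K_0)&=\alpha+o(1),\label{over}\\
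\pr(\widehat K_0<K_0)&=o(1).\label{under}
\end{align}
Their test statistic is the largest standardized residual sum of squares among all subjects. They expand the individual statistics with four remainder terms when $K_0$ clusters are fitted, and with seven when fewer are fitted. Several of these terms are split further, and the pieces are controlled with a maximal inequality proved by truncation and exponential bounds. The leading term under the null is treated by the strong approximation of \citet{KMT}, the Gumbel limit for normal maxima and Khintchine's theorem on convergence of types.

We are not aware of another proof. For a fixed error distribution, one could replace the strong approximation by the moderate deviation theorem of S.~V.~Nagaev and R.~Michel, which yields the Gumbel limit for maxima of independent random walks; see \citet[Proposition 3.2 and Theorem 4.1]{MY}. This exchanges one substantial limit theorem for another and leaves both expansions in place.

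Our purpose is to derive \eqref{over} and \eqref{under}, together with the corresponding statement on the partition, without any such theorem. Like Vogt and Schmid, we treat level and power separately and absorb the estimation errors into small shifts of the critical value. The simplification comes from three observations.
\begin{enumerate}[label=(\roman*),leftmargin=0.95cm]
\item The first three derivatives of the logistic function are bounded by the function itself. Exchanging the summands of a sum one at a time therefore compares its tail with a $\chi^2$-tail up to a small \emph{relative} error. The limit law of the maximum is never needed.
\item At the true partition, the effect of estimating the intercepts and the cluster means is given by one identity, and two moment bounds show that it is negligible.
\item Power can be read off from a fixed number of subjects chosen in advance. Any partition with too few clusters puts many of them from two different classes together. Their mutual distances then force a large residual, wherever the cluster centre lies. This replaces the seven-term expansion by Chebyshev's inequality.
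\end{enumerate}
Apart from elementary probability, the only result we quote is the Marcinkiewicz--Zygmund moment inequality.

The devices behind (i) and (iii) have a history. The exchange of summands is the method of \citet{Lindeberg}. \citet{EL} run it in ratio form with exponential test functions to obtain moderate deviation principles, and \citet{KMB}, following Bentkus, derive relative error bounds for high-dimensional maxima. Derivative bounds that are stable under small shifts of the argument are central to \citet{CCK}, and \citet{LZ} use a smoothed truncated exponential to control tails in Stein's method. The logistic function is a convenient way to combine these ideas. The concentration of finitely many pairwise distances in high dimension, used in (iii), is the geometric representation of \citet{HMN}.

Sections \ref{sec-model} and \ref{sec-est} recall the model and the estimator. Section \ref{sec-asym} states the theorems, and Section \ref{sec-ext} adds two remarks on their scope. Complete proofs are in the Supplement, which follows the references.

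\section{Model}\label{sec-model}

The data are $n$ vectors in $\reals^p$ of the form
\[
\bY_i=\bmu_i+b_i\boldsymbol 1+\beps_i\qquad(1\le i\le n),
\]
where $\boldsymbol 1=(1,\dots,1)^\top$, the $b_i$ are arbitrary random intercepts, and $\beps_i=(\varepsilon_{i1},\dots,\varepsilon_{ip})^\top$ is noise. The signals $\bmu_i$ are deterministic and normalized by $\langle\bmu_i,\boldsymbol 1\rangle=0$. The subjects fall into a fixed number $K_0$ of classes $G_1,\dots,G_{K_0}$ of sizes $n_1,\dots,n_{K_0}$, and all members of $G_k$ share one signal $\boldsymbol m_k$. We write
\[
\sigma^2=\ex[\varepsilon_{ij}^2],\qquad \kappa=\big(\ex[(\varepsilon_{ij}^2/\sigma^2-1)^2]\big)^{1/2}.
\]
Limits are taken as $p\to\infty$. The number $n$, the classes, the signals and the noise distribution may all vary with $p$.

\section{Estimation Method}\label{sec-est}

The procedure is that of \citet[Section 3]{VS}. For each $K$, some algorithm divides the subjects into $K$ non-empty clusters $\widehat G_1^{[K]},\dots,\widehat G_K^{[K]}$. The only requirement on the algorithm is that
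\begin{equation}\label{consistent}
\pr\Big(\big\{\widehat G_k^{[K_0]}:k\le K_0\big\}=\big\{G_k:k\le K_0\big\}\Big)\to1 .
\end{equation}
Let $\widehat\bY_i=\bY_i-p^{-1}\langle\bY_i,\boldsymbol 1\rangle\boldsymbol 1$ be the centred observations, and define the residuals
\[
\widehat\beps_i^{[K]}=\widehat\bY_i-\frac1{\#\widehat G_k^{[K]}}\sum_{l\in\widehat G_k^{[K]}}\widehat\bY_l\qquad\text{for }i\in\widehat G_k^{[K]}.
\]
Given estimators $\widehat\sigma^2$ and $\widehat\kappa$, the test statistic is
\[
\Hhat^{[K]}=\frac{M^{[K]}/\widehat\sigma^2-p}{\widehat\kappa\sqrt p}\qquad\text{with}\qquad M^{[K]}=\max_{1\le i\le n}\big\|\widehat\beps_i^{[K]}\big\|^2,
\]
where $\|\cdot\|$ is the Euclidean norm. The critical value $q(\alpha)$ is determined by
\begin{equation}\label{quantile}
\pr\big(Z\le q(\alpha)\big)^n=1-\alpha,\qquad Z\sim\frac{\chi_p^2-p}{\sqrt{2p}}.
\end{equation}
The method returns
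\[
\widehat K_0=\min\big\{K\ge1:\Hhat^{[K]}\le q(\alpha)\big\}\qquad\text{and}\qquad\widehat G_k=\widehat G_k^{[\widehat K_0]}.
\]
If no $K$ is accepted, we put $\widehat K_0=\infty$ and count the partition as wrong.

\section{Asymptotics}\label{sec-asym}

\subsection{Assumptions}

We work under three conditions.
\begin{enumerate}[label=(C\arabic*),leftmargin=1.15cm]
\item\label{C1} The $\varepsilon_{ij}$ are i.i.d.\ with mean zero, and $\ex|\varepsilon_{ij}|^\theta\le C$ for constants $\theta>8$ and $C<\infty$. The numbers $\sigma$ and $\kappa$ are bounded away from zero.
\item\label{C2} For a constant $\delta_0>0$, we have $\|\boldsymbol m_k-\boldsymbol m_{k'}\|^2\ge\delta_0p$ whenever $k\ne k'$.
\item\label{C3} For a constant $\delta>0$ and all large $p$, we have $\min_kn_k\ge p^{1/2+\delta}$ and $n\le p^{\theta/4-1-\delta}$.
\end{enumerate}
These are implied by the conditions with the same labels in \citet{VS}. The last sentence of \ref{C1} is implicit there, as $\sigma$ and $\kappa$ are treated as positive constants. Their second condition also requires the signal entries to be bounded. Their third has the same upper bound on $n$ but requires $\min_kn_k\ge p^{1+\delta}$ for some $\delta>0$.

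\subsection{Main results}

The following statements contain Theorems 4.1 and 4.2 of \citet{VS}. The first gives the power and the level of the individual tests.

\begin{theorem}\label{theo1}
Suppose that \ref{C1}--\ref{C3} and \eqref{consistent} hold, and that for some $\delta>0$,
\begin{equation}\label{rates}
\widehat\sigma^2=\sigma^2+O_p(p^{-1/2-\delta}),\qquad\widehat\kappa=\kappa+O_p(p^{-\delta}).
\end{equation}
Then for every $\alpha\in(0,1)$,
\[
\pr\big(\Hhat^{[K]}\le q(\alpha)\big)\to\begin{cases}0&\text{if }K<K_0,\\1-\alpha&\text{if }K=K_0.\end{cases}
\]
\end{theorem}

\noindent The second is the main theorem on error control.

\begin{theorem}\label{theo2}
With the same hypotheses, $\pr(\widehat K_0<K_0)\to0$, and each of
\[
\pr(\widehat K_0>K_0),\qquad\pr(\widehat K_0\ne K_0),\qquad\pr\Big(\big\{\widehat G_k:k\le\widehat K_0\big\}\ne\big\{G_k:k\le K_0\big\}\Big)
\]
converges to $\alpha$.
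\end{theorem}

\noindent As in the original theorems, \eqref{consistent} and \eqref{rates} are hypotheses. Vogt and Schmid show separately that a $k$-means algorithm and several estimators of $\sigma^2$ and $\kappa$ satisfy them. Those examples play no role here.

\section{Extensions}\label{sec-ext}

We close with two remarks, neither of which is needed for the theorems.

\medskip\noindent\textbf{Other cluster centres.} The proof of Lemma \ref{lem-power} uses only that all members of a cluster are compared with the same vector. The statement \eqref{under} thus remains true if the cluster means are replaced by medians, medoids or any other data-dependent centres.

\medskip\noindent\textbf{Smaller classes.} The exponent $1/2$ in \ref{C3} cannot be lowered. Take $K_0=1$, $n=\lfloor\sqrt p\rfloor$, standard normal noise, $\widehat\sigma^2=1$ and $\widehat\kappa=\sqrt2$. Then $\|\widehat\beps_i^{[1]}\|^2\sim(1-1/n)\chi_{p-1}^2$, and $q=q(\alpha)\to\infty$ by the central limit theorem. For large $p$, a union bound gives
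\[
\pr(\widehat K_0>1)\le n\,\pr\big(\chi_p^2>p+\sqrt{2p}\,q+p/n\big)\le n\,\pr(Z>q+1/2).
\]
By formula \eqref{chisq} below, the logarithmic derivative of the density of $Z$ tends to $-\infty$ uniformly on $[q,\infty)$. Hence $\pr(Z>q+1/2)=o(\pr(Z>q))=o(1/n)$, so that $\pr(\widehat K_0>K_0)$ tends to $0$ instead of $\alpha$.

\newpage
\begin{center}{\LARGE\textbf{Supplement}}\end{center}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\noindent We now prove Theorems \ref{theo1} and \ref{theo2}. The letter $C$ stands for constants that do not depend on $p$, and $\|\xi\|_{L^s}=(\ex|\xi|^s)^{1/s}$.

\section*{Auxiliary results}

For independent centred variables $\xi_1,\dots,\xi_N$ and $s\ge2$, the Marcinkiewicz--Zygmund inequality \citep[Section 10.3]{CT}, followed by Minkowski's inequality, gives
\begin{equation}\label{MZ}
\Big\|\sum_j\xi_j\Big\|_{L^s}\le C_s\Big\|\sum_j\xi_j^2\Big\|_{L^{s/2}}^{1/2}\le C_s\sqrt N\,\max_j\|\xi_j\|_{L^s},
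\end{equation}
with $C_s$ depending only on $s$. For arbitrary variables, the bound $\max_j|\xi_j|^s\le\sum_j|\xi_j|^s$ gives
\begin{equation}\label{max}
\big\|\max_j|\xi_j|\big\|_{L^s}\le N^{1/s}\max_j\|\xi_j\|_{L^s}.
\end{equation}
Our remaining tool compares the tails of two standardized sums.

\begin{lemma}\label{lem-swap}
Let $X_1,\dots,X_p,X_1',\dots,X_p'$ be independent with mean $0$, variance $1$ and $r$-th absolute moments at most $B$, where $r\ge3$. Put $S=p^{-1/2}\sum_jX_j$ and $S'=p^{-1/2}\sum_jX_j'$. Then for $x\in\reals$, $h>0$ and $0<\beta\le\sqrt p$,
\[
\pr(S>x+h)\le(1+e^{-\beta h})\,e^{C\beta^3/\sqrt p}\,\big\{\pr(S'>x-h)+e^{-\beta h}+C\beta^rp^{1-r/2}\big\},
\]
where $C$ depends only on $B$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem-swap}.} Let $\phi(w)=1/(1+e^{-w})$. The derivatives
\[
\phi'=\phi(1-\phi),\qquad\phi''=\phi'\cdot(1-2\phi),\qquad\phi'''=\phi'\cdot(1-6\phi+6\phi^2)
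\]
are all at most $\phi$ in absolute value. In particular, $e^{-|u|}\le\phi(w+u)/\phi(w)\le e^{|u|}$. For all real $w$ and $u$, we have
\begin{equation}\label{taylor}
\big|\phi(w+u)-\phi(w)-u\phi'(w)-\tfrac12u^2\phi''(w)\big|\le3|u|^3\phi(w)+|u|^r.
\end{equation}
Indeed, for $|u|\le1$ Taylor's formula gives the bound $(e/6)|u|^3\phi(w)$. For $|u|>1$, the first term on the left is at most $1\le|u|^r$, and each of the others is at most $|u|^3\phi(w)$ in absolute value.

Set $U_j=\beta X_j/\sqrt p$, $U_j'=\beta X_j'/\sqrt p$ and
\[
a_j=\ex\,\phi(U_1+\dots+U_j+U_{j+1}'+\dots+U_p'-\beta x)\qquad(0\le j\le p).
\]
For $j\ge1$, we can write $a_j=\ex\phi(W+U_j)$ and $a_{j-1}=\ex\phi(W+U_j')$ with $W$ independent of $(U_j,U_j')$. The first two moments of $U_j$ and $U_j'$ agree, so \eqref{taylor} yields
\[
a_j-a_{j-1}\le C\beta^3p^{-3/2}\,\ex\phi(W)+C\beta^rp^{-r/2}.
\]
Moreover, $a_{j-1}\ge\ex\phi(W)\,\ex e^{-|U_j'|}\ge\ex\phi(W)/e$ by Jensen's inequality, since $\ex|U_j'|\le1$. Hence $a_j\le(1+C\beta^3p^{-3/2})a_{j-1}+C\beta^rp^{-r/2}$, and iteration gives
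\[
a_p\le e^{C\beta^3/\sqrt p}\big(a_0+C\beta^rp^{1-r/2}\big).
\]
As $\phi$ is increasing, $a_p\ge\phi(\beta h)\,\pr(S>x+h)$ and $a_0\le\pr(S'>x-h)+e^{-\beta h}$. \qed

\section*{Proof of Theorem \ref{theo1}}

By \ref{C1}, $\sigma$ and $\kappa$ are bounded above and away from zero. Dividing the data and $\widehat\sigma$ by $\sigma$, while keeping the partitions and $\widehat\kappa$, does not change the statistics and affects only the constants in the assumptions. We may thus take $\sigma=1$. Choose $\delta\le1$ small enough to serve in both \ref{C3} and \eqref{rates}, and put
\[
h=p^{-\delta/(2\theta)},\qquad q=q(\alpha),\qquad\lambda=-\log(1-\alpha).
\]
We need three lemmas, whose proofs follow that of the theorem.

\begin{lemma}\label{lem-q}
We have $q=O(\log p)$, and $n\,\pr(Z>q+ch)\to\lambda$ for each fixed $c\in\reals$.
\end{lemma}

\begin{lemma}\label{lem-null}
We have $M^{[K_0]}=\max_i\|\beps_i\|^2+o_p(h\sqrt p)$.
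\end{lemma}

\begin{lemma}\label{lem-power}
For $K<K_0$, we have $M^{[K]}/p\ge1+\delta_0/8-o_p(1)$.
\end{lemma}

With probability tending to one, $\widehat\sigma^2$ and $\widehat\kappa$ are positive. In that case, $\Hhat^{[K]}\le q$ if and only if $M^{[K]}\le\widehat t$, where
\begin{equation}\label{threshold}
\widehat t:=\widehat\sigma^2\big(p+\widehat\kappa\sqrt p\,q\big)=p+\kappa\sqrt p\,q+o_p(h\sqrt p).
\end{equation}
The last equality holds because the error is $O_p(p^{1/2-\delta}\log p)$ by \eqref{rates} and Lemma \ref{lem-q}. In particular $\widehat t/p\to1$ in probability, so Lemma \ref{lem-power} settles the case $K<K_0$.

For $K=K_0$, consider the i.i.d.\ variables $S_i=(\|\beps_i\|^2-p)/(\kappa\sqrt p)$. By \eqref{threshold} and Lemma \ref{lem-null}, the inequality $M^{[K_0]}\le\widehat t$ reads $\max_iS_i\le q+o_p(h)$. Therefore
\begin{equation}\label{sandwich}
\pr(S_1\le q-h)^n-o(1)\le\pr\big(\Hhat^{[K_0]}\le q\big)\le\pr(S_1\le q+h)^n+o(1).
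\end{equation}
Both $S_1$ and $Z$ are distributed as standardized sums of the kind considered in Lemma \ref{lem-swap}, with $r=\theta/2$ and $B$ independent of $p$. The choice $\beta=h^{-2}=p^{\delta/\theta}$ gives, by \ref{C3},
\[
\beta^3/\sqrt p\le p^{-1/8},\qquad ne^{-\beta h}\to0,\qquad n\beta^rp^{1-r/2}\le p^{-\delta/2}.
\]
Apply the lemma to $(S,S')=(Z,S_1)$ at $x=q+2h$, and to $(S,S')=(S_1,Z)$ at $x=q-2h$. This yields
\begin{align*}
n\,\pr(Z>q+3h)&\le(1+o(1))\,n\,\pr(S_1>q+h)+o(1),\\
n\,\pr(S_1>q-h)&\le(1+o(1))\,n\,\pr(Z>q-3h)+o(1).
\end{align*}
Since $\pr(S_1>q+h)\le\pr(S_1>q-h)$, Lemma \ref{lem-q} shows that $n\,\pr(S_1>q\pm h)\to\lambda$. Both bounds in \eqref{sandwich} thus converge to $e^{-\lambda}=1-\alpha$. \qed

\bigskip\noindent\textbf{Proof of Lemma \ref{lem-q}.} Put $\tau=\sqrt{2/p}$ with $p\ge3$. The density $f$ of $Z$ is proportional to $(1+\tau z)^{p/2-1}e^{-z/\tau}$ on $z>-1/\tau$, and
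\begin{equation}\label{chisq}
(\log f)'(z)=-\frac{z+\tau}{1+\tau z},\qquad\ex e^Z=e^{-1/\tau}(1-\tau)^{-1/\tau^2}\to e^{1/2}.
\end{equation}
Hence $\pr(Z>z)\le Ce^{-z}$, while $\pr(Z\le-2)\le1/4$ by Chebyshev's inequality. Since \eqref{quantile} gives $n\,\pr(Z>q)\to\lambda$, it follows that $-2\le q\le2\log n$ for large $p$. By \ref{C3}, $\log n=O(\log p)$, which proves the first claim.

By \eqref{chisq}, $(\log f)'(z)=O(\log p)=o(1/h)$ uniformly for $|z|\le3\log n$. So $f(z+ch)/f(z)\to1$ uniformly on $[q,2\log n]$, and
\[
\pr(Z>q+ch)=\int_q^{2\log n}f(z+ch)\,dz+O(n^{-2})=(1+o(1))\,\pr(Z>q)+O(n^{-2}).
\]
Multiplying by $n$ gives the second claim. \qed

\bigskip\noindent\textbf{Proof of Lemma \ref{lem-null}.} By \eqref{consistent}, it suffices to treat the residuals $\widehat\beps_i$ computed from the true partition. As $K_0$ is fixed, we may consider one class $G_k$ at a time. Bars denote averages over $i\in G_k$, and maxima are also taken over $i\in G_k$. Put
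\[
u_i=\langle\beps_i,\overline\beps\rangle,\qquad v_i=p^{-1/2}\langle\beps_i,\boldsymbol 1\rangle,
\]
so that $\overline u=\|\overline\beps\|^2$. The residual $\widehat\beps_i$ is the component of $\beps_i-\overline\beps$ orthogonal to $\boldsymbol 1$. By Pythagoras' theorem,
\begin{equation}\label{identity}
\big|\|\widehat\beps_i\|^2-\|\beps_i\|^2\big|=\big|\overline u-2u_i-(v_i-\overline v)^2\big|\le3\max_i|u_i|+4\max_iv_i^2.
\end{equation}
The summands of $u_i=\sum_j\varepsilon_{ij}\overline\varepsilon_j$ are independent across $j$ and have mean $1/n_k$. By H\"older's inequality and \eqref{MZ}, their $L^4$-norms are at most $\|\varepsilon_{ij}\|_{L^8}\|\overline\varepsilon_j\|_{L^8}\le Cn_k^{-1/2}$. Applying \eqref{MZ} to the sums over $j$, we get $\|u_i-p/n_k\|_{L^4}\le C\sqrt{p/n_k}$ and $\|v_i\|_{L^\theta}\le C$. Now \eqref{max} and \ref{C3} give
\begin{align*}
\max_i|u_i|&=O_p\big(p/n_k+\sqrt p\,n_k^{-1/4}\big)=\sqrt p\;O_p(p^{-\delta}+p^{-1/8}),\\
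\max_iv_i^2&=O_p(n^{2/\theta})=\sqrt p\;O_p(p^{-2/\theta}).
\end{align*}
Each of $\delta$, $1/8$ and $2/\theta$ exceeds $\delta/(2\theta)$, so the bound in \eqref{identity} is $o_p(h\sqrt p)$. \qed

\bigskip\noindent\textbf{Proof of Lemma \ref{lem-power}.} Fix an integer $L\ge4/\delta_0$ and mark the first $LK_0$ subjects of each class, which is possible for large $p$. For marked subjects $i\ne l$, write $\boldsymbol d=\bmu_i-\bmu_l$ and $\boldsymbol g=\beps_i-\beps_l$. Since $\boldsymbol d$ is deterministic and orthogonal to $\boldsymbol 1$, Chebyshev's inequality gives
\begin{align}
\|\widehat\bY_i-\widehat\bY_l\|^2&=\|\boldsymbol d\|^2+2\langle\boldsymbol d,\boldsymbol g\rangle+\|\boldsymbol g\|^2-p^{-1}\langle\boldsymbol g,\boldsymbol 1\rangle^2\nonumber\\
&=\|\boldsymbol d\|^2+2p+O_p(\|\boldsymbol d\|+\sqrt p)=(1+o_p(1))\big(\|\boldsymbol d\|^2+2p\big).\label{pairs}
\end{align}
The number of marked pairs is fixed, so \eqref{pairs} holds for all of them simultaneously.

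Take any partition into $K<K_0$ clusters. For each class, some cluster contains at least $L$ of its marked subjects. As there are more classes than clusters, one cluster does so for two classes. Let $A$ consist of $L$ marked subjects from each of these two classes, all in that cluster. Their residuals are formed with the same centre, so
\[
\sum_{i,l\in A}\|\widehat\bY_i-\widehat\bY_l\|^2=4L\sum_{i\in A}\big\|\widehat\beps_i^{[K]}\big\|^2-2\Big\|\sum_{i\in A}\widehat\beps_i^{[K]}\Big\|^2\le8L^2M^{[K]}.
\]
There are $2L(2L-1)$ ordered pairs of distinct subjects in $A$, and $2L^2$ of them join different classes. By \eqref{pairs} and \ref{C2}, the left-hand side is at least $(1-o_p(1))\{4L(2L-1)+2L^2\delta_0\}p$. Dividing by $8L^2p$, we obtain
\[
\frac{M^{[K]}}p\ge1-\frac1{2L}+\frac{\delta_0}4-o_p(1).
\]
The claim follows because $1/(2L)\le\delta_0/8$. \qed

\section*{Proof of Theorem \ref{theo2}}

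Let $E$ be the event that $\Hhat^{[K]}>q(\alpha)$ for all $K<K_0$ and that the partition into $K_0$ clusters is the true one. Since $K_0$ is fixed, Theorem \ref{theo1} and \eqref{consistent} give $\pr(E)\to1$. On $E$, we have $\widehat K_0\ge K_0$, and each of the three events displayed in Theorem \ref{theo2} occurs exactly when $\Hhat^{[K_0]}>q(\alpha)$. By Theorem \ref{theo1}, the probability of this last event tends to $\alpha$. \qed

\end{document}
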